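# A Square-Root Law for the Per-Flow Capacity of Aloha and CSMA/CA Paths in Finite Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite time $t$, a saturated flow crossing $k$ wireless hops loses throughput because its relays run empty. The bounds of Ciucu, Khalili, Jiang, Yang, and Cui allow a loss in rate of order $\sqrt{k\log t/t}$ for Aloha and $k\sqrt{\log t/t}$ for CSMA/CA, and do not show that any loss occurs. In their model of on-off links, we prove closed-form lower bounds with loss $O(\sqrt{k/t})$ for every contention graph; for CSMA/CA the constant depends on a relaxation time of the protocol. For equal-rate links with $1\ll k\ll t$, we prove upper bounds with a loss of the same order, for both protocols, on lines and rings with fixed protocol parameters. For equal-rate Aloha links in a single collision domain the constants match as well, which determines the time scale at which a long multi-hop route overtakes a direct link.

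## I. Introduction

Capacity laws in the tradition of Gupta and Kumar [2] describe large networks observed over unlimited time. In that regime a path is as fast as its slowest link. Over a finite time it is slower, because a relay may win the channel when it has nothing to send. This loss is hard to quantify, since interference correlates the links with each other and carrier sensing correlates them over time.

Ciucu et al. [1], building on [3], approached the problem by treating each link as a $(\min,+)$ system driven by a Markov process. Their two theorems bound the transient throughput of a flow under Aloha and CSMA/CA. The proofs use Boole's inequality and, for CSMA/CA, also Hölder's. The authors observed that their CSMA/CA lower bound degrades with the number of hops, and asked for techniques that handle the correlations better.

Later work has sharpened related bounds. The transient analysis of Champati et al. [4] accounts for initial backlogs but retains the union bound. Poloczek and Ciucu [5] removed it for a single random access link, and Fan et al. [6] refine stationary single-hop bounds further. For stationary tandems, Bouillard [7] applies a martingale at one server, and Ciucu and Mehri [8] obtain polynomial-exponential tails. Both assume independent servers.

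In probability theory, a $\sqrt{kt}$ correction is classical for independent servers, where it is governed by random matrices [9]–[11]. Houdré and Litherland [12] obtain Brownian limits for a related Markov-driven functional with $k$ fixed, and Röllin [13] treats last passage percolation on thin rectangles with locally dependent weights. To our knowledge, no finite-time bounds of the correct order in $k$ and $t$ are known for general interfering links.

This paper makes three contributions, all for one saturated flow in the model of [1].

- **C1.** For Aloha on any contention graph, it gives closed-form lower and upper bounds, and places the Poissonized throughput between two exactly solvable systems (Theorem 1). For equal-rate links in a single collision domain, the bounds determine the square root of the throughput up to an additive term that depends only on the violation probability.
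- **C2.** For CSMA/CA on any contention graph, it gives a closed-form lower bound that incurs neither the Boole nor the Hölder penalty (Theorem 2). It also gives two-sided bounds under a mixing condition (Theorem 3). On long lines and rings with equal link rates and bounded parameters, the loss in rate is $\Theta(\sqrt{k/t})$ for $t\gg k$ (Corollary 1).
- **C3.** For Aloha in a single collision domain, it determines the single-hop versus multi-hop threshold, which [1] bounded numerically, to leading order in $k$.

The main technical idea is to perturb the outputs of the $k$ links by independent memoryless variables and to follow the link that is furthest behind. The shift argument that controls changes of this link is borrowed from Kalai and Vempala [14], and the weighting by eigenvectors is standard in martingale bounds [5]. For independent exponential servers, products like the one in Theorem 1 follow from an identity of Rains; see [15]. Our upper bounds use the orthant order [16], the Sudakov–Fernique idea of comparing variances of differences, and Chatterjee's smoothed Lindeberg method, which was applied to percolation in [17], [13].

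Section II recalls the model and the earlier bounds, and Section III introduces the perturbation. Section IV states and proves the theorems. Section V treats the routing application, Section VI gives numerical values, and Section VII concludes.

## II. On the Cost of Boole's and Hölder's Inequalities

A flow crosses links $1,\dots,k$, where $k\ge2$. The source is saturated, and the relays have unlimited buffers that are initially empty. The indicator $c_j\in\{0,1\}$ records whether link $j$ can transmit successfully, at a rate normalized to one. As in [1], it does not depend on the buffer contents.

The impulse-response $S_j(s,t)$ is the sum of $c_j$ over $(s,t]$ in slotted time, and its integral in continuous time. The cumulative output of link $j$ is

$$
D_j(t)=\min_{0=u_0\le u_1\le\dots\le u_j=t}\ \sum_{i=1}^j S_i(u_{i-1},u_i), \tag{1}
$$

and $D=D_k$ is the end-to-end output. We have $D_1\ge\dots\ge D_k$. Omitting links from (1) can only increase $D$, so upper bounds may be computed from any subset of the links.

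Throughout, $0<\varepsilon<1$ and $L=\log(1/\varepsilon)$. We call $\lambda_t^L$ a *lower bound* and $\lambda_t^U$ an *upper bound* on the capacity rate if

$$
\mathbb P\big(D(t)<\lambda_t^Lt\big)\le\varepsilon,\qquad \mathbb P\big(D(t)>\lambda_t^Ut\big)\le\varepsilon .
$$

Let $r_j(\theta)=\lim_{t\to\infty}(\theta t)^{-1}\log E[e^{\theta S_j(0,t)}]$. For $\theta>0$ put $r(-\theta)=\min_jr_j(-\theta)$ and $r(\theta)=\max_jr_j(\theta)$. Theorems 1 and 2 of [1] state the lower and upper bounds

$$
\sup_{\theta>0}\Big\{r(-b\theta)-\frac{L+\log\binom{t+k-1}{k-1}}{\theta t}\Big\},
\qquad
\inf_{\theta>0}\Big\{r(b\theta)+\frac{L}{\theta t}\Big\}, \tag{2}
$$

where $b=1$ for Aloha and $b=k$ for CSMA/CA.

Suppose that the links are identically distributed, with mean rate $\rho$ and variance rate $\sigma^2$. For fixed $k$ and large $t$, the lower bound in (2) is

$$
\rho-(1+o(1))\sqrt{2b\,\sigma^2(k-1)\,\frac{\log t}{t}} .
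$$

The logarithm comes from Boole's inequality, which counts nearly identical choices of the $u_j$ separately. The factor $b$ comes from Hölder's inequality. The upper bound in (2) is never below $\rho$, so it does not detect the loss at all.

## III. A Perturbation Approach for Finite Time Capacity

Let $G_1,\dots,G_{k-1}$ be independent nonnegative random variables, independent of the network. Define

$$
Y_j=G_j+\dots+G_{k-1},\qquad Z_j=Y_j-D_j(t),\qquad M(t)=\max_{1\le j\le k}Z_j ,
$$

with $Y_k=0$. The *leader* $I$ is the smallest index attaining the maximum. Note that

$$
M(t)\ge -D(t),\qquad M(0)=G_1+\dots+G_{k-1}. \tag{3}
$$

A bound on the growth of $E[e^{\theta M(t)}]$ therefore bounds the Laplace transform of $D(t)$.

Two properties make $M$ tractable. First, a link $j$ with an empty buffer is never the leader, because $D_{j-1}=D_j$ implies $Z_{j-1}\ge Z_j$. Wasted transmission opportunities thus do not affect $M$. Second, when the $G_j$ are memoryless, the probability of a tie between link $j$ and a later link is at most a fixed multiple of the probability that $j$ leads. Away from ties only one link matters, so the joint law of the links is not needed.

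## IV. Capacity Bounds for Markov Modulated Links

### A. Aloha

In each slot, links attempt to transmit at random, and an attempt succeeds if no neighbor in the contention graph also attempts. We use only that the vectors $c(u)=(c_1(u),\dots,c_k(u))$ are i.i.d. over the slots $u$. Their coordinates may be arbitrarily dependent. Let

$$
q_j=\mathbb P(c_j=1)>0,\qquad q_-=\min_jq_j,\qquad q_+=\max_jq_j,\qquad \delta=\max_{i\ne j}\mathbb P(c_i=c_j=1).
$$

In a single collision domain, $\delta=0$.

For a vector $a$ of rates, let $J_a(t)$ count the departures by time $t$ from $k$ independent exponential servers in series, with the first saturated and the others initially empty. Let $\Pi$ be an independent Poisson process of rate one. We write $x_+=\max(x,0)$, and $\le_{\rm st}$ for the usual stochastic order.

**Theorem 1 (Capacity Bounds, Aloha).** *Under these assumptions, the following hold for every integer $t\ge1$.*

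*(a) For all $\theta>0$ and $0<w<q_-$,*

$$
E\big[e^{-\theta D(t)}\big]\le\big(1-w+we^{-\theta}\big)^t\prod_{j<k}\frac{q_j-we^{-\theta}}{q_j-w}. \tag{4}
$$

*In particular, a lower bound on the capacity rate is*

$$
\lambda_t^L=\frac1t\Big(\sqrt{q_-t}-\sqrt{k-1}-\sqrt L\Big)_+^2 . \tag{5}
$$

*(b) With $\mathbf q=(q_j)_j$ and $\mathbf q'=((q_j-\delta)_+)_j$,*

$$
J_{\mathbf q}(t)\ \le_{\rm st}\ D(\Pi(t))\ \le_{\rm st}\ \Pi(\delta t)+J_{\mathbf q'}(t). \tag{6}
$$

*(c) With $L'=\log(4/\varepsilon)$, an upper bound on the capacity rate is*

$$
\lambda_t^U=\frac1t\Big(\sqrt{\delta t}+\sqrt{L'}\Big)^2+\frac1t\Big(\sqrt{(q_+-\delta)t}-\sqrt k+\sqrt{L'}+\tfrac94\Big)_+^2 . \tag{7}
$$

*The first term may be omitted when $\delta=0$.*

**Proof.** *(a)* Let $G_j$ be geometric, with $\mathbb P(G_j\ge n)=(we^{-\theta}/q_j)^n$ for $n\ge0$. Put $\kappa=1-e^{-\theta}$, condition on the network up to time $t$, and write $M=M(t)$.

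By (1), $D_j(t+1)=\min_{i\le j}\{D_i(t)+c_i(t+1)\}$. Since $Y_j$ is nonincreasing in $j$,

$$
M(t+1)=\max_j\{Z_j-c_j(t+1)\}.
$$

Let $A=\{j:Z_j=M\}$. All $Z_j$ are integers, so the maximum drops by one if $c_j(t+1)=1$ for every $j\in A$, and is unchanged otherwise. Hence

$$
E\big[e^{\theta M(t+1)}\big]\le E\big[e^{\theta M}\big]-\kappa\sum_jq_j\,E\big[e^{\theta M};A=\{j\}\big].
$$

For $j<k$, adding one to $G_j$ raises $Z_1,\dots,Z_j$ by one and leaves the others fixed. This maps the event $\{I=j,\,M=n\}$ injectively into $\{A=\{j\},\,M=n+1\}$, and it multiplies probabilities by $we^{-\theta}/q_j$. Therefore

$$
q_j\,E\big[e^{\theta M};A=\{j\}\big]\ge w\,E\big[e^{\theta M};I=j\big].
$$

The same holds for $j=k$, because $I=k$ implies $A=\{k\}$ and $q_k>w$. Summing over $j$ gives $E[e^{\theta M(t+1)}]\le(1-w\kappa)E[e^{\theta M(t)}]$. Iterating and using (3) proves (4).

To prove (5), we may assume that $x=\lambda_t^Lt$ is positive. By $1+y\le e^y$, the right side of (4) is at most $e^{-\kappa m}$, where $m=wt-(k-1)w/(q_--w)$. The choice $w=q_--\sqrt{(k-1)q_-/t}$ gives $m=(\sqrt{q_-t}-\sqrt{k-1})^2$. With $e^\theta=\sqrt{m/x}$, the Chernoff bound yields

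$$
\log\mathbb P(D(t)\le x)\le(e^\theta-1)x-\kappa m=-(\sqrt m-\sqrt x)^2=-L .
$$

*(b)* Equation (1) reads $D=\min_\omega\sum_uc_{\omega(u)}(u)$, where $\omega$ ranges over nondecreasing maps from slots to links. Fix the vectors of all slots but one, and call the remaining vector $c$. For some integers $b_j$,

$$
D=\min_j(b_j+c_j)=\min_jb_j+\prod_{j\in A}c_j ,
$$

where $A$ is now the set of minimizers of $b_j$. Thus $D$ increases stochastically when the law of $c$ is replaced by one for which no probability $\mathbb P(c_j=1\ \forall j\in A)$, $A\neq\emptyset$, is smaller. Such a replacement can be made in each slot in turn.

Let $e_j$ be the unit vectors. Consider three laws, each with its remaining mass on the zero vector:

1. $e_j$ with probability $q_j/(k+1)$, for each $j$;
2. a copy of $c(1)$ with probability $1/(k+1)$;
3. $(1,\dots,1)$ with probability $\delta/(k+1)$, and $e_j$ with probability $(q_j-\delta)_+/(k+1)$, for each $j$.

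The probabilities above are nondecreasing along this list, both for $|A|=1$ and for $|A|\ge2$.

Now place the slots at the points of a Poisson process of rate $k+1$ on $[0,t]$. A zero vector does not change $D$, and an all-ones vector adds one to it. The unit vectors form independent Poisson service processes. The three laws therefore produce the three variables in (6).

*(c)* Let $a=q_+-\delta$, and let $J$ be the departure count with all rates equal to $a$. Then $J_{\mathbf q'}(t)\le_{\rm st}J$. If $a=0$, then $J=0$. Otherwise, by Johansson [10, Prop. 1.4], the $m$th departure time has the law of $\|W\|^2/a$. Here $W$ is an $m\times k$ matrix of independent complex Gaussians with $E|W_{ij}|^2=1$, and $\|\cdot\|$ is the operator norm.

Put $b=\min(m,k)$ and $b'=\max(m,k)$. By [18], $\|W\|$ is distributed as the norm of a $b\times b$ bidiagonal matrix with independent entries. Its diagonal is $\sqrt{\Gamma_{b'}},\sqrt{\Gamma_{b'-1}},\dots$ and its subdiagonal is $\sqrt{\Gamma_{b-1}},\dots,\sqrt{\Gamma_1}$, where $\Gamma_i$ denotes a Gamma variable of shape $i$ and scale one.

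Evaluate its quadratic form at the normalized indicator of the first $n=\lceil\sqrt b\,\rceil$ coordinates. Using $E\sqrt{\Gamma_i}\ge\sqrt{i-1/2}$ and $\sqrt{y-z}\ge\sqrt y-z/\sqrt y$, we obtain

$$
E\|W\|\ge\sqrt m+\sqrt k-\frac n{\sqrt b}-\frac{\sqrt b}n\ge\sqrt m+\sqrt k-\tfrac94 ,
$$

since $1\le n/\sqrt b\le\sqrt2$. Gaussian concentration gives $\mathbb P(\|W\|\le E\|W\|-y)\le e^{-y^2}$ for $y\ge0$. Hence

$$
\mathbb P(J\ge m)\le\exp\Big(-\big(\sqrt m+\sqrt k-\tfrac94-\sqrt{at}\big)_+^2\Big).
$$

So $J$ exceeds $t$ times the second term of (7) with probability at most $\varepsilon/4$. By the Chernoff bound, the same is true of $\Pi(\delta t)$ and the first term; for $\delta=0$ this variable vanishes. Finally, $D$ is nondecreasing and $\mathbb P(\Pi(t)\ge t)\ge1/2$ for integer $t$. Therefore $\mathbb P(D(t)>x)\le2\,\mathbb P(D(\Pi(t))>x)$, and (6) completes the proof. $\square$

The prefactor in (4) replaces the binomial coefficient in (2), and it does not depend on $t$. When $\delta=0$, the two ends of (6) coincide. In this Poissonized sense, mutual exclusion is the worst interference pattern for given link rates.

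If all $q_j$ equal $q$, and $k\to\infty$ with $k=o(qt)$ and $L=o(k)$, then

$$
\lambda_t^L=q-(2+o(1))\sqrt{\frac{qk}t},\qquad
\lambda_t^U=q-\Big(2\sqrt{1-\delta/q}+o(1)\Big)\sqrt{\frac{qk}t}.
$$

With a common attempt probability $p$ we have $\delta\le pq$. The two losses then have the same order whenever $p$ is bounded away from one.

### B. CSMA/CA

We use the protocol model of Durvy et al. [19], as in [1]. An idle link $j$ with no active neighbor starts transmitting at rate $\nu_j$, and transmissions end at rate $\mu$. The set $X(t)$ of active links is a Markov process in continuous time.

The next two theorems hold for any finite irreducible Markov process $X$, with any initial law. Let $Q$ be its generator and $\pi$ its stationary law. The indicators $c_j=c_j(X(t))$ have stationary means $\rho_j\in(0,1)$, and $\rho_-=\min_j\rho_j$. Writing $E_x$ for expectation from the state $x$, define

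$$
h_j(x)=\int_0^\infty\big(E_x[c_j(X(u))]-\rho_j\big)\,du,\qquad H=\max_{j,x,y}\{h_j(x)-h_j(y)\}.
$$

Then $Qh_j=\rho_j-c_j$. The relaxation time $H$ is the largest effect that the initial state can have on the expected total service of one link.

**Theorem 2 (Lower Bound, CSMA/CA).** *Let $\theta>0$. Suppose that positive functions $\varphi_j$, numbers $r_j$, and numbers $\eta_j>0$ satisfy, in every state,*

$$
(Q-\theta c_j)\varphi_j\le-\theta r_j\varphi_j,\qquad |\varphi_l-\varphi_j|\le\eta_j\varphi_j\quad(l>j). \tag{8}
$$

*Then, for all $r<\min_jr_j$ and $t>0$,*

$$
E\big[e^{-\theta D(t)}\big]\le\frac{E[\varphi_1(X(0))]}{\min_{j,x}\varphi_j(x)}\;e^{-\theta rt}\prod_{j<k}\Big(1+\frac{\eta_j}{r_j-r}\Big). \tag{9}
$$

*In particular, a lower bound on the capacity rate is*

$$
\lambda_t^L=\rho_--2\sqrt{\frac{(k-1)H}t}-2\sqrt{\frac{\rho_-HL}t}-\frac Ht . \tag{10}
$$

**Proof.** Put $\beta_j=\theta(r_j-r)/\eta_j$, and let $G_j$ be exponential with rate $\theta+\beta_j$. For a vector $d$ with $d_1\ge\dots\ge d_k\ge0$, define $M$ and $I$ from $Z_j=Y_j-d_j$. Let

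$$
V_j(d)=E\big[e^{\theta M};I=j\big],\qquad V(d,x)=\sum_jV_j(d)\,\varphi_j(x).
$$

We call $E[e^{\theta M};F]$ the *weight* of an event $F$. We study a time step $\Delta\downarrow0$. All $O(\cdot)$ terms in this proof are uniform in $d$.

*Near ties.* We have $e^{\theta M}\le e^{\theta Y_1}$. Tilting by $e^{\theta Y_1}$ turns the $G_j$ into independent exponentials of rates $\beta_j$, whose densities are bounded. This has two consequences.

- (i) The event that three of the $Z_j$ lie in an interval of length $\Delta$ has weight $O(\Delta^2)$. Indeed, $Z_i-Z_j$ and $Z_j-Z_l$ are independent for $i<j<l$.
- (ii) If $d_{j-1}-d_j\le\Delta$, then $V_j(d)=O(\Delta)$. Indeed, $I=j$ requires $G_{j-1}<d_{j-1}-d_j$.

*Changes of leader.* Replace $d$ by $d+a$, where $a\in[0,\Delta]^k$, and let $I'$ and $M'$ be the new leader and maximum. Suppose that $I'\ne I$, and write $\{I,I'\}=\{i,l\}$ with $i<l$. Both $Z_i$ and $Z_l$ lie in $[M-\Delta,M]$. Outside the event in (i), $Z_i$ is therefore the largest of $Z_1,\dots,Z_i$, and $Z_l$ is the largest of $Z_{i+1},\dots,Z_k$.

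Fix $i$ and condition on all the $G_j$ except $G_i$. This determines the maximizer in each of the two groups. Suppose that these are $i$ and $l$. Then $Z_i-Z_l=G_i-g$ for a constant $g\ge d_i-d_{i+1}\ge0$.

We have $I=i$ exactly when $G_i\ge g$. An exchange between $i$ and $l$ requires $G_i$ to lie between $g$ and $g+a_i-a_l$, and then $M\le Z_i+\Delta$. The density of $G_i$, multiplied by $e^{\theta Z_i}$, is proportional to $e^{-\beta_iG_i}$ on $[0,\infty)$. The exchange thus has at most $\beta_i\Delta e^{(\beta_i+\theta)\Delta}$ times the weight of $\{I=i\}$.

It follows that $\{I'\ne I\}$ has weight $O(\Delta)$. By (8), it also follows that

$$
E\big[e^{\theta M}|\varphi_{I'}(x)-\varphi_I(x)|\big]\le\Delta\sum_{i<k}\beta_i\eta_iV_i(d)\varphi_i(x)+O(\Delta^2).
$$

We have $M'=M-a_I$ when $I'=I$, and $|M'-M|\le\Delta$ always. Using $\beta_j\eta_j=\theta(r_j-r)$ for $j<k$, and $r_k>r$, we obtain

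$$
V(d+a,x)\le\sum_jV_j(d)\varphi_j(x)\big(1-\theta a_j+\theta(r_j-r)\Delta\big)+O(\Delta^2). \tag{11}
$$

*Drift.* Apply (11) with $d_j=D_j(u)$, $a_j=D_j(u+\Delta)-D_j(u)$, and $x=X(u+\Delta)$. The increment $a_j$ equals $S_j(u,u+\Delta)$ unless the buffer of link $j$ holds at most $\Delta$ at time $u$. By (ii), we may replace every $a_j$ by $S_j(u,u+\Delta)$ at a cost of $O(\Delta^2)$.

Given the past up to time $u$, the coefficient of $V_j(d)$ then has mean

$$
\varphi_j+\Delta\big[(Q-\theta c_j)\varphi_j+\theta(r_j-r)\varphi_j\big]+O(\Delta^2)\le(1-\theta r\Delta)\varphi_j+O(\Delta^2),
$$

with all functions evaluated at $X(u)$. Hence $v(u)=E[V((D_j(u))_j,X(u))]$ satisfies $v(u+\Delta)\le(1-\theta r\Delta)v(u)+O(\Delta^2)$. Iterating and letting $\Delta\to0$ gives $v(t)\le e^{-\theta rt}v(0)$. By (3),

$$
v(t)\ge\min_{j,x}\varphi_j(x)\,E\big[e^{-\theta D(t)}\big],\qquad v(0)=E[\varphi_1(X(0))]\prod_{j<k}(1+\theta/\beta_j).
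$$

This proves (9).

*Closed form.* Take $\varphi_j=1+\theta(\max_xh_j(x)-h_j)$, whose values lie in $[1,1+\theta H]$. Then $(Q-\theta c_j)\varphi_j\le-\theta\rho_j$. Thus (8) holds with $r_j=\rho_-(1-\theta H)$ and $\eta_j=\theta H$. Setting $r=r_j-z$ in (9) gives

$$
\frac1\theta\log E\big[e^{-\theta D(t)}\big]\le H+\frac{(k-1)H}z-\big(\rho_--\theta\rho_-H-z\big)t .
$$

The Chernoff bound with $z=\sqrt{(k-1)H/t}$ and $\theta=\sqrt{L/(\rho_-Ht)}$ yields (10). $\square$

Another admissible choice of $\varphi_j$ is the Perron eigenvector of $Q-\theta c_j$, which is the matrix used in [1]. Then $r_j=r_j(-\theta)$. Since also $D(t)\le S_j(0,t)$ for every $j$, inequality (9) gives

$$
\lim_{t\to\infty}\frac1t\log E\big[e^{-\theta D(t)}\big]=-\theta\,r(-\theta).
$$

The decay rate in (9) is therefore optimal. The resulting exponent for $\mathbb P(D(t)\le\lambda t)$ is $\sup_{\theta>0}\theta(r(-\theta)-\lambda)$, exactly $k$ times the exponent given by (2).

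For the upper bound we need information about pairs of links. Define the stationary quantities

$$
\Sigma_{ij}=\lim_{t\to\infty}\frac{\operatorname{Cov}(S_i(0,t),S_j(0,t))}t,\qquad s_{ij}=\frac{\Sigma_{ii}+\Sigma_{jj}}2-\Sigma_{ij},\qquad\sigma^2=\max_j\Sigma_{jj}.
$$

Let $s_-$ and $s_+$ be the minimum and maximum of $s_{ij}$ over $i\ne j$. Let $\tau$ be a constant such that, for all links $i,j$, states $x,y$, and times $0\le u\le v$,

$$
\big|E_x[c_i(X(u))c_j(X(v))]-E_y[c_i(X(u))c_j(X(v))]\big|\le\tau e^{-u/\tau}. \tag{12}
$$

Every finite irreducible process has such a $\tau$.

Finally, for independent standard Brownian motions $B_j$, let

$$
g_t(s)=E\Big[\min_{0=u_0\le\dots\le u_k=t}\sum_{j=1}^k\Big(\rho_j(u_j-u_{j-1})+\sqrt s\,\big(B_j(u_j)-B_j(u_{j-1})\big)\Big)\Big].
$$

If all $\rho_j$ equal $\rho$, Baryshnikov's theorem [11] gives

$$
g_t(s)=\rho t-\gamma_k\sqrt{st},\qquad\gamma_k=(2+o(1))\sqrt k . \tag{13}
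$$

Here $\gamma_k$ is the mean largest eigenvalue of the $k\times k$ Gaussian unitary ensemble with entries of unit variance.

**Theorem 3 (Two-Sided Bounds, CSMA/CA).** *Assume (12), and suppose that $n=t/(k+L)\ge2$. There is a constant $C$, depending only on $\tau$, such that*

$$
\lambda_t^L=\frac{g_t(s_+)}t-\sqrt{\frac{2\sigma^2L}t}-\frac{C\log n}{n^{3/5}},\qquad
\lambda_t^U=\frac{g_t(s_-)}t+\sqrt{\frac{2\sigma^2L}t}+\frac{C\log n}{n^{3/5}}
$$

*are a lower and an upper bound on the capacity rate.*

**Proof.** All implied constants depend only on $\tau$. Put

$$
N=\lceil tn^{-1/5}\rceil,\qquad\ell=t/N,\qquad\beta=n^{-2/5},\qquad R=tn^{-3/5}\log n .
$$

Then $n^{1/5}/2\le\ell\le n^{1/5}$ and $\beta\ell^2\le1$. Both $k$ and $L$ are at most $t/n$.

*Step 1: Blocks.* Divide $[0,t]$ into $N$ blocks of length $\ell$, and let $\mathcal F_m$ be the history up to time $m\ell$. Define vectors $\xi_m$ by

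$$
\xi_{m,j}=S_j((m-1)\ell,m\ell)-\rho_j\ell+h_j(X(m\ell))-h_j(X((m-1)\ell)).
$$

We claim that

$$
E[\xi_{m,j}\mid\mathcal F_{m-1}]=0,\qquad|\xi_{m,j}|=O(\ell),\qquad E[\xi_{m,i}\xi_{m,j}\mid\mathcal F_{m-1}]=\ell\Sigma_{ij}+O(1). \tag{14}
$$

The first statement follows from $Qh_j=\rho_j-c_j$. Write $\bar c_j=c_j-\rho_j$. Taking $i=j$ and $u=v$ in (12) gives $|E_x[\bar c_j(X(u))]|\le\tau e^{-u/\tau}$. Hence $|E_x[h_j(X(u))]|\le\tau^2e^{-u/\tau}$. In particular $|h_j|\le\tau^2$, which proves the second statement.

For the third, let $u\le v$ and consider $E_x[\bar c_i(X(u))\bar c_j(X(v))]$. It is $O(e^{-(v-u)/\tau})$ by the Markov property, so $\Sigma_{ij}=O(1)$. By (12), it differs from its stationary value by $O(e^{-u/\tau})$. Together, these estimates bound the difference by $O(e^{-v/(2\tau)})$.

With $\bar S_j=S_j(0,\ell)-\rho_j\ell$, integration now gives $E_x[\bar S_i\bar S_j]=\ell\Sigma_{ij}+O(1)$. The decay estimates above also give $E_x[\bar S_i]=O(1)$ and $E_x[\bar S_ih_j(X(\ell))]=O(1)$. This proves (14).

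*Step 2: Smoothing.* Let $\Omega$ be the set of nondecreasing maps from $\{1,\dots,N\}$ to $\{1,\dots,k\}$. Then

$$
\log|\Omega|\le k\log\big(e(1+N/k)\big)=O\big((t/n)\log n\big),
$$

because the middle expression increases with $k$, and $N\le2t$. For vectors $y_1,\dots,y_N\in\mathbb R^k$, define

$$
\Phi(y)=-\frac1\beta\log\sum_{\omega\in\Omega}\exp\Big(-\beta\sum_{m=1}^N\big(\rho_{\omega(m)}\ell+y_{m,\omega(m)}\big)\Big).
$$

This differs from the minimum of the inner sums by at most $\beta^{-1}\log|\Omega|=O(R)$.

Rounding the $u_j$ in (1) down to multiples of $\ell$ changes each sum by at most $k\ell$. Along each $\omega$, the terms involving the $h_j$ telescope to $O(k)$. Therefore, on every sample path,

$$
|\Phi(\xi)-D(t)|=O(R). \tag{15}
$$

For $s\in\{s_-,s_+\}$, let $\zeta_{m,j}=\sqrt s\,(B_j(m\ell)-B_j((m-1)\ell))$, independent of $X$. Rounding each $u_j$ down to $m_j\ell$ changes the sum in $g_t(s)$ by at most $k\ell+\sqrt s\sum_{j<k}W_{j,m_j}$. Here $W_{j,m}$ is the oscillation of $B_j-B_{j+1}$ on $[m\ell,(m+1)\ell]$.

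For a fixed sequence $(m_j)$, the terms with $j$ of the same parity are independent. The Cauchy–Schwarz inequality therefore gives

$$
E\exp\Big(\frac1{2\sqrt\ell}\sum_{j<k}W_{j,m_j}\Big)\le e^{O(k)}.
$$

There are $|\Omega|$ such sequences. By Jensen's inequality, the maximum of $\sum_jW_{j,m_j}$ over them has mean $O(\sqrt\ell\,(k+\log|\Omega|))=O(R)$. Hence

$$
|E[\Phi(\zeta)]-g_t(s)|=O(R). \tag{16}
$$

*Step 3: Replacing one block.* As a function of a single block $y\in\mathbb R^k$, $\Phi$ equals a constant plus

$$
\psi_p(y)=-\frac1\beta\log\sum_jp_je^{-\beta y_j},
$$

where the probability vector $p$ depends only on the other blocks. Let $p(y)$ be the probability vector proportional to $(p_je^{-\beta y_j})_j$. Differentiating along the segment from $0$ to $y$ gives

$$
\psi_p(y)=\int_0^1\langle p(ay),y\rangle\,da
=\langle p,y\rangle-\frac\beta2\int_0^1(1-a)\sum_{i\ne j}p_i(ay)p_j(ay)(y_i-y_j)^2\,da .
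$$

For $y=\xi_m$ we have $p_j(ay)=(1+O(\beta\ell))p_j$. Use (14) and $\beta\ell^2\le1$. The second representation, and Jensen's inequality applied to the first, give uniformly in $p$

$$
E[\psi_p(\xi_m)\mid\mathcal F_{m-1}]=-\frac{\beta\ell}2\sum_{i\ne j}p_ip_js_{ij}+O(\beta), \tag{17}
$$

$$
E[\psi_p(\xi_m)^2\mid\mathcal F_{m-1}]\le\ell\sigma^2+O(1). \tag{18}
$$

For the Gaussian block, the Laplacian of $\psi_p$ is $-\beta\sum_{i\ne j}p_i(y)p_j(y)$. Moreover, $\|p(y)-p\|_1\le2\sum_jp_j|e^{-\beta y_j}-1|$. This has mean $O(\beta\sqrt\ell)$ when $y_j=\sqrt sB_j(u)$ and $u\le\ell$. Itô's formula therefore gives

$$
E[\psi_p(\zeta_m)]=-\frac{\beta\ell s}2\sum_{i\ne j}p_ip_j+O(\beta). \tag{19}
$$

*Step 4: Summing.* Let $U_m=E_\zeta[\Phi(\xi_1,\dots,\xi_m,\zeta_{m+1},\dots,\zeta_N)]$, where $E_\zeta$ averages over $\zeta$ only. Then $U_0=E[\Phi(\zeta)]$, $U_N=\Phi(\xi)$, and

$$
U_m-U_{m-1}=E_\zeta\big[\psi_p(\xi_m)-\psi_p(\zeta_m)\big].
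$$

Here $p$ depends only on $\xi_1,\dots,\xi_{m-1}$ and $\zeta_{m+1},\dots,\zeta_N$.

By (17) and (19), the conditional mean of this increment is at least $-O(\beta)$ if $s=s_+$, and at most $O(\beta)$ if $s=s_-$. These errors sum to $O(N\beta)=O(R)$.

The centered increments form a martingale. Its jumps are $O(\ell)$, and by (18) its total conditional variance is at most $t\sigma^2+O(N)$. Freedman's inequality [20] states that a martingale with jumps bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2vL}+2bL/3$ with probability at most $e^{-L}$. Here this threshold is at most

$$
\sqrt{2\sigma^2tL}+O\big(\sqrt{NL}+\ell L\big)=\sqrt{2\sigma^2tL}+O(R).
$$

Apply the inequality to the lower tail with $s=s_+$ and to the upper tail with $s=s_-$. Together with (15) and (16), this proves both bounds. $\square$

It remains to check that $\tau$ does not grow with the network. In a line or ring with contention range $c_r$, two links interfere when their distance is less than $c_r$.

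**Corollary 1 (Lines and Rings).** *Fix $c_r$, $\mu>0$, and $0<\nu_-\le\nu_+$. Consider CSMA/CA on a line or ring with all $\nu_j\in[\nu_-,\nu_+]$. Then (12) holds with a $\tau$ that does not depend on the network size, and $H\le\tau^2$.*

*If, in addition, the $k$ links have a common rate $\rho$, then $s_-$ and $s_+$ lie between two positive constants. As $k\to\infty$ with $t/k\to\infty$ and $L=o(k)$, the bounds of Theorem 3 become*

$$
\lambda_t^L=\rho-(2+o(1))\sqrt{\frac{s_+k}t},\qquad\lambda_t^U=\rho-(2+o(1))\sqrt{\frac{s_-k}t}.
$$

Equal rates arise on a ring with a common backoff rate, and on a line with the fair backoff rates of van de Ven et al. [21].

**Proof.** The contention graph has degree at most $\chi=2c_r$. Among any three neighbors of a link, two lie on the same side and are adjacent. The graph and all its induced subgraphs are thus claw-free.

We use a theorem of Chen and Gu [22, Thm. 4]. On a claw-free graph with $b$ vertices, the Glauber dynamics of the hard-core model has modified log-Sobolev constant at least $1/(C'b)$. The constant $C'$ depends only on the maximum degree and the range of the fugacities.

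CSMA/CA performs the same updates, with fugacities $\nu_j/\mu$, and it updates link $j$ at rate $\mu+\nu_j\ge\mu$. On any induced subgraph with $b$ links, its relative entropy therefore decays at an exponential rate independent of $b$. The initial entropy is $O(b)$. By Pinsker's inequality, the total variation distance from stationarity at time $u$ is $O(\sqrt b\,e^{-\alpha u})$, for a fixed $\alpha>0$.

First suppose that $0<u\le v\le2u$, and let $K=\lceil(1+2e^2\chi(\mu+\nu_+))u\rceil$. Run the protocol on the subgraph of links within graph distance $K$ of $i$ or $j$, using the same update times, coin flips, and initial states. This run can disagree with $X$ at $i$ or $j$ by time $v$ only if updates occur in order along a path of $K$ links ending there. The probability of this is at most

$$
\frac{2(\chi(\mu+\nu_+)v)^K}{K!}\le2e^{-u}.
$$

The subgraph has $O(1+u)$ links. The left side of (12) is thus at most $4e^{-u}+O(\sqrt{1+u}\,e^{-\alpha u})$.

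If $v>2u$, condition on $X(u)$ and use the case just proved to replace $c_j(X(v))$ by $\rho_j$. The error is exponentially small in $v-u\ge u$, and the remaining term is covered by the same case. This proves (12). Integrating (12) with $i=j$ and $u=v$ gives $H\le\tau^2$. Step 1 of Theorem 3 bounds $s_+$ and $\sigma^2$.

Now assume equal rates, and let $f=c_i-c_j$. Reversibility and the Cauchy–Schwarz inequality give

$$
s_{ij}=\langle f,(-Q)^{-1}f\rangle_\pi\ge\frac{\langle f,f\rangle_\pi^2}{\langle f,-Qf\rangle_\pi}.
$$

The denominator equals $2\mu\rho$. Under $\pi$, and given all other links, a link is idle with probability at least $\mu/(\mu+\nu_+)$. Hence $\langle f,f\rangle_\pi\ge2\rho\mu/(\mu+\nu_+)$, and

$$
s_-\ge\frac{2\rho\mu}{(\mu+\nu_+)^2},\qquad\rho\ge\frac{\nu_-}{\mu+\nu_-}\Big(\frac\mu{\mu+\nu_+}\Big)^{\chi}.
$$

The final claim follows from Theorem 3 and (13), since $n\sim t/k$. $\square$

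In a single collision domain with a common backoff rate, $Q(c_i-c_j)=-\mu(c_i-c_j)$. Then $s_-=s_+=2\rho/\mu$, and the two bounds of Theorem 3 have the same center.

## V. Application: The Multi-Hop Threshold

We return to the routing question of [1], for Aloha in a single collision domain in which every link succeeds with probability $q$. The source can use $k$ hops of rate one, or one direct link of rate $r_{\rm sh}\in(0,1)$.

The direct link delivers $r_{\rm sh}B$, where $B$ is binomial with parameters $t$ and $q$. By the Chernoff bound, each of the events $\sqrt B>\sqrt{qt}+\sqrt L$ and $\sqrt B<\sqrt{qt}-\sqrt L$ has probability at most $\varepsilon$. Combining this with (5), and with (7) for $\delta=0$, gives two statements, each with probability at least $1-2\varepsilon$.

1. The multi-hop route delivers more by time $t$ if $(1-\sqrt{r_{\rm sh}})\sqrt{qt}\ge\sqrt k+2\sqrt L$.
2. The direct link delivers more if $qt>L$ and $(1-\sqrt{r_{\rm sh}})\sqrt{qt}\le\sqrt k-2\sqrt{L'}-9/4$.

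As $k\to\infty$ with $L=o(k)$, the two conditions meet at the threshold

$$
t^*=(1+o(1))\,\frac{k}{q\,(1-\sqrt{r_{\rm sh}})^2}.
$$

The second statement cannot be obtained from (2), whose upper bound for the multi-hop route is never below $q$.

## VI. Numerical Results

All values below are evaluations of the bounds at $\varepsilon=10^{-3}$.

For Aloha we take the line network of [1], with $c_r=3$ and attempt probability $0.2$. The $k-4$ interior links have $q=0.2\cdot0.8^4=0.08192$ and $\delta=0.2^2\cdot0.8^6$. Both upper bounds are applied to these links only. The intervals $[\lambda_t^L,\lambda_t^U]$ are rounded outwards.

| $k$ | $t$ | Bounds (2) from [1] | Bounds (5) and (7) |
|---|---|---|---|
| $100$ | $10^6$ | $[0.0698,\ 0.0830]$ | $[0.0748,\ 0.0801]$ |
| $1000$ | $10^7$ | $[0.0698,\ 0.0823]$ | $[0.0758,\ 0.0778]$ |

The new upper bounds lie below the link rate. For $k=1000$ the interval is about six times narrower.

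For CSMA/CA we take the three-hop collision domain of [1], started in steady state, with $\nu=\mu=0.1$ and $t=10^5$. The link rate is $0.25$, and the lower bound in (2) is about $0.177$. In (9) we use the Perron eigenvectors at $\theta=0.008475$, normalized to one in the idle state. They give $r_j\approx0.2360$ and $\eta_j\approx0.0865$. With $r=r_j-0.0023$, the Chernoff bound yields the lower bound $0.216$. This closes more than half of the gap to the link rate.

## VII. Conclusions

We have removed the logarithmic factor from the transient capacity bounds of [1], as well as the extra factor $\sqrt k$ in the CSMA/CA case. For long lines and rings of equal-rate links with $t\gg k$, the remaining loss of order $\sqrt{k/t}$ is unavoidable under both protocols.

Some limitations remain. The leading constants of the lower and upper bounds agree only when $\delta=0$ or $s_-=s_+$, so the exact constant under spatial reuse is open. The constant in Theorem 3 has not been made explicit. For short paths, the upper bound in (2) can be smaller than (7). Finally, as in [1], the links contend regardless of their buffer contents, and protocols that react to queue lengths are not covered.

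## References

[1] F. Ciucu, R. Khalili, Y. Jiang, L. Yang, and Y. Cui. Towards a system theoretic approach to wireless network capacity in finite time and space. arXiv:1307.7584, 2013.

[2] P. Gupta and P. R. Kumar. The capacity of wireless networks. *IEEE Trans. Inf. Theory*, 46(2):388–404, 2000.

[3] F. Ciucu, O. Hohlfeld, and P. Hui. Non-asymptotic throughput and delay distributions in multi-hop wireless networks. In *Allerton Conference*, 2010.

[4] J. P. Champati, H. Al-Zubaidy, and J. Gross. Transient analysis for multihop wireless networks under static routing. *IEEE/ACM Trans. Netw.*, 28(2), 2020.

[5] F. Poloczek and F. Ciucu. Service-martingales: Theory and applications to the delay analysis of random access protocols. In *IEEE Infocom*, 2015.

[6] W. Fan et al. Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics. arXiv:2611.40841, 2026.

[7] A. Bouillard. Stochastic network calculus with localized application of martingales. arXiv:2211.05657, 2022.

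[8] F. Ciucu and S. Mehri. Poly-exp bounds in tandem queues. arXiv:2304.10162, 2023.

[9] P. W. Glynn and W. Whitt. Departures from many queues in series. *Ann. Appl. Probab.*, 1(4):546–572, 1991.

[10] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.*, 209:437–476, 2000.

[11] Y. Baryshnikov. GUEs and queues. *Probab. Theory Related Fields*, 119:256–274, 2001.

[12] C. Houdré and T. J. Litherland. On the limiting shape of Young diagrams associated with Markov random words. arXiv:1110.4570, 2011.

[13] A. Röllin. Stein's method in high dimensions with applications. arXiv:1101.4454, 2011.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71(3):291–307, 2005.

[15] E. Emrah, C. Janjigian, and T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

[16] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

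[17] T. Suidan. A remark on a theorem of Chatterjee and last passage percolation. *J. Phys. A*, 39:8977–8981, 2006.

[18] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43(11):5830–5847, 2002.

[19] M. Durvy, O. Dousse, and P. Thiran. Self-organization properties of CSMA/CA systems and their consequences on fairness. *IEEE Trans. Inf. Theory*, 55(3):931–943, 2009.

[20] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

[21] P. M. van de Ven, J. S. H. van Leeuwaarden, D. Denteneer, and A. J. E. M. Janssen. Spatial fairness in linear random-access networks. *Performance Evaluation*, 69:121–134, 2012.

[22] Z. Chen and Y. Gu. Fast sampling of $b$-matchings and $b$-edge covers. arXiv:2304.14289, 2023.
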